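# The cost of an out-of-sample error: for regularized kernel machines, uniform subsampling reads a nearly minimax number of entries

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Subsampling is often used to guess the out-of-sample error that a learning algorithm would reach on a very large data set. We ask whether another way of inspecting the data could do this more cheaply. We consider $n$ training observations with binary labels, a kernel bounded by one with $d\le\infty$ features, and the hinge, logistic or squared loss with a quadratic penalty of weight $\gamma\le1$. The cost of a procedure is the number of kernel entries or input coordinates that it reads, possibly adaptively. Put $b_*=\min\{n,1/\gamma\}$ for the squared loss and $b_*=\min\{n,1/\gamma,\sqrt{d/\gamma}\}$ for the other two. We show that the worst-case cost of estimating the full-data test loss to constant accuracy is $b_*\min(d,b_*)$, up to logarithmic factors. The upper bound holds for every such kernel and is attained by one uniform subsample of size about $b_*$. The lower bound is proved for the linear kernel and for the Gaussian kernel on high-dimensional inputs, once $\min(d,b_*)$ exceeds a constant. Below it, no procedure can tell an almost perfect classifier from one at chance level.

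**KEYWORDS**

Subsampling, big data, out-of-sample error, kernel methods, query complexity, minimax lower bounds

## 1. Introduction

When an algorithm is too expensive to run on a whole database, it is natural to run it on small random parts. The statistical theory of this practice goes back to Politis and Romano (1994), was extended to unknown rates of convergence by Bertail et al. (1999), and underlies methods for massive data such as that of Kleiner et al. (2014). Bertail et al. (2023) apply it to statistical learning. They fit logistic regressions, support vector machines (SVM) and other classifiers on subsamples of size between $n^{1/3}$ and $n^{2/3}$, and build confidence intervals for the out-of-sample error at the full size $n$.

Their guarantees are asymptotic, for a fixed distribution under which the error has a limit law. They leave open the question that motivates the method. How much of the data must be read to know how well a machine trained on all of it performs, and is uniform subsampling a good way to spend that budget? There are many alternatives. One could combine thousands of overlapping subsamples, pick landmarks adaptively as in the Nyström method (Musco and Musco, 2017), or explore the neighbourhoods of a few test points. Since only one number is wanted, large savings seem plausible.

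The closest results concern the harder task of *producing the predictor*. Cesa-Bianchi et al. (2015) bound from below the number of kernel entries needed for this, and find regimes where subsampling is optimal. Fernández et al. (2019) determine this number for kernel ridge regression. The difficulty in their examples is to sort the observations into groups of identical points, which is unnecessary if one only wants an error rate. Lower bounds are also known for the hard margin, which a single observation can change (Clarkson et al., 2012), and, under a complexity hypothesis, for training to very high precision (Backurs et al., 2017).

Another line of work counts the *observations* needed to estimate or test how well a linear model fits (Kong and Valiant, 2018; Chen et al., 2026). A procedure can touch all $n$ observations while reading only $n$ kernel entries, so such results cannot give a cost above order $n$.

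In this paper we determine the minimax cost of the evaluation problem for three standard machines, up to logarithmic factors. One uniform subsample of the right size attains it. At the usual default penalty $\gamma=1/n$, the right size for logistic regression or a linear SVM with $d\le n$ variables is $\sqrt{nd}$. For a Gaussian kernel on high-dimensional inputs, every procedure must read $n^2/\operatorname{polylog}(n)$ entries in the worst case. To our knowledge, this is the first unconditional, nearly quadratic lower bound for estimating the error of a kernel machine to constant accuracy.

The hard data sets encode a long chain of rotations. They are modelled on the $k$-fold Forrelation problem of Aaronson and Ambainis (2018) and its version with a random rotation (Tal, 2020). Writing such a chain as a linear system is an idea of Harrow et al. (2009); see also Montanaro and Shao (2024). The sharp Forrelation lower bounds (Bansal and Sinha, 2021; Sherstov et al., 2021) use Fourier analysis of decision trees, and their signal is exponentially small in the length of the chain. We need a signal that does not decay. We therefore use a different chain, and treat the information gathered by a procedure as a spin system at high temperature. For that step we borrow the Gaussian decoupling used by Bauerschmidt and Bodineau (2019) and the covariance representation of Helffer and Sjöstrand (1994).

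Section 2 defines the problem and gives the guarantee for subsampling. Section 3 presents the lower bound, its consequences for confidence intervals, and the hard distributions. Section 4 discusses standard algorithms. The proofs are in the Appendix.

## 2. Subsampling the out-of-sample error

### 2.1. Definitions

The database contains $n$ training and $n$ test observations $(X_i,Y_i)$, all i.i.d. with an unknown law $P$, where $Y_i\in\{-1,1\}$. We make two assumptions.

**(A1)** The kernel is $k(x,x')=\langle\Phi(x),\Phi(x')\rangle$, where $\Phi$ takes values in the unit ball of a separable Hilbert space of dimension $d\le\infty$. We write $\|f\|$ for the norm of the associated reproducing kernel Hilbert space.

**(A2)** The loss is $\ell(u)=(1-u)_+$ (hinge), $\log(1+e^{-u})$ (logistic) or $(1-u)^2$ (squared), and $0<\gamma\le1$.

The machine and its out-of-sample error are

$$\hat f_n=\arg\min_f\ \frac1n\sum_{\rm train}\ell(Y_if(X_i))+\frac\gamma2\|f\|^2,\qquad \mathcal T_n=\frac1n\sum_{\rm test}\ell(Y_i\hat f_n(X_i)).\tag{1}$$

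We write $\mathcal T_n^{01}$ for the proportion of test observations with $Y_i\hat f_n(X_i)\le0$.

A *procedure of cost $Q$* sees all labels for free and makes at most $Q$ reads. A read returns the exact value of one entry $k(X_i,X_j)$ or, for vector inputs, of one coordinate of one $X_i$. The procedure may be randomized, may choose each read in the light of earlier answers, and may compute without limit.

The relevant scales are

$$b_0=\begin{cases}1/\gamma&\text{(squared loss)},\\ \min\{1/\gamma,\sqrt{d/\gamma}\}&\text{(hinge or logistic loss)},\end{cases}\qquad b_*=\min(n,b_0),\qquad d_*=\min(d,b_*).$$

### 2.2. Rate of convergence for the subsample error

Draw $b$ training and $b$ test observations uniformly without replacement. Let $\mathcal T_b$ be given by (1) on this subsample, with the same value of $\gamma$.

**Theorem 1** *Assume **A1–A2**. There is an absolute constant $C$ such that, for every $P$ and every $3\le b\le n$ with $b\ge b_0\log^3b$,*

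$$E|\mathcal T_b-\mathcal T_n|\le C\left(\frac{b_0\log^3b}{b}\right)^{1/4}.$$

*Moreover, $\mathcal T_b$ can be computed at cost $2b\,(\min(d,2b)+1)$.*

**Remark** That a size of order $1/\gamma$ suffices is classical; see also Samadian et al. (2020) on uniform sampling for regularized losses. The size $\sqrt{d/\gamma}$ comes from splitting the loss into a smooth part and a bounded part, and treating the first with an inequality of Srebro et al. (2010).

## 3. Optimality among all adaptive procedures

### 3.1. The lower bound and confidence intervals

We consider either of the following settings.

**(A3)** The kernel is $\langle x,x'\rangle$ on the unit ball of $\mathbb R^d$; or it is $\exp(-\|x-x'\|^2/2)$ on a Euclidean space of dimension at least $\min(n,1/\gamma)$, in which case $d=\infty$.

**Theorem 2** *Assume **A2–A3**. For every $\varepsilon\in(0,1/10)$ there is a constant $d_0(\varepsilon)$ with the following property. If $d_*\ge d_0(\varepsilon)$, there are two priors $\Pi_+$ and $\Pi_-$ on finitely supported laws $P$ such that:*

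*(i) with probability at least $1-\varepsilon$, both $\mathcal T_n$ and $\mathcal T_n^{01}$ are at most $\varepsilon$ under $\Pi_+$, and both are at least $1/2-\varepsilon$ under $\Pi_-$;*

*(ii) for every procedure of cost*

$$Q\le \frac{b_*d_*}{(\log d_*)^{48}},\tag{2}$$

*the laws of its output under $\Pi_+$ and $\Pi_-$ are within $\varepsilon$ in total variation.*

Let $Q_*$ be the least cost of a procedure which, for every $P$, estimates $\mathcal T_n$ within $1/10$ with probability at least $2/3$.

**Corollary 1** *Under **A2–A3**, if $d_*$ exceeds an absolute constant, then*

$$\frac{b_*d_*}{(\log d_*)^{48}}\le Q_*\le C\,b_*d_*(\log b_*)^6,$$

*and the upper bound is attained by a single uniform subsample.*

**Corollary 2** *In the setting of Theorem 2, suppose that a procedure satisfying (2) returns an interval that contains $\mathcal T_n$ with probability at least $1-\kappa$ for every $P$. Then for some $P$ the interval contains all of $[\varepsilon,1/2-\varepsilon]$ with probability at least $1-2\kappa-3\varepsilon$. The same holds for $\mathcal T_n^{01}$.*

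**Remark** The proof of Theorem 2 also covers an unpenalized intercept in (1), and any fixed Gaussian bandwidth after rescaling the inputs. We have not optimized the exponent 48 or the constant $d_0$, which is very large. The upper bound concerns the loss used for training; we do not claim it for $\mathcal T_n^{01}$.

### 3.2. The hard distributions

Put $D=d_*$ and $\alpha=\varepsilon/2$. In the lower bound, $o(1)$ refers to $D\to\infty$, uniformly in the other parameters, and constants may depend on $\alpha$. Let

$$L=\lceil10\log D\rceil,\qquad p=L^7,\qquad M=\lfloor DL^{-17}\rfloor,\qquad N=Mp,\qquad q=\lfloor M/(10^6p^2)\rfloor .$$

Split the coordinates of $\mathbb R^N$ into $M$ blocks of size $p$. We write $z^{(i)}$ for block $i$ of a vector $z$.

**Lemma 1.** *For large $D$ there is an orthogonal $N\times N$ matrix $H$ in which every submatrix made of at most $q$ blocks of rows and $q$ blocks of columns has operator norm at most $1/(100p)$.*

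Fix such an $H$. Let $u=(u_0,\dots,u_L)$ consist of independent standard Gaussian vectors in $\mathbb R^N$, and put $v_j=Hu_j$.

A *gate* is a pair $c=(j,i)$ with $1\le j\le L$ and $1\le i\le M$, and $j$ is its *layer*. Its matrix $G_c$ is the Householder reflection of $\mathbb R^p$ that exchanges the directions of $v_{j-1}^{(i)}$ and $u_j^{(i)}$. This matrix is unchanged when both vectors change sign. Let $G_j$ be the block diagonal matrix formed by the gates of layer $j$.

Put $T=4L$ and $g_0=u_0$. For $1\le j\le L$, define orthogonal matrices and vectors by

$$(O_{4j-3},O_{4j-2},O_{4j-1},O_{4j})=(H,I,G_j,I),$$

$$(g_{4j-3},g_{4j-2},g_{4j-1},g_{4j})=(v_{j-1},v_{j-1},u_j,u_j).$$

Let $\Omega$ be the event that, in all the vectors $u_j$ and $v_j$, every coordinate has absolute value at most $\sqrt L$ and every block has norm within $\sqrt L$ of $\sqrt p$. Gaussian concentration and a union bound give $\Pr(\Omega^c)\le CDe^{-L/3}=o(1)$. Block $i$ of $u_j-G_jv_{j-1}$ equals $(1-\|v_{j-1}^{(i)}\|/\|u_j^{(i)}\|)\,u_j^{(i)}$. Hence, on $\Omega$ and for all $t$,

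$$\|g_t\|_\infty\le\sqrt L,\qquad \|g_t\|^2=(1+o(1))N,\qquad \|g_t-O_tg_{t-1}\|_\infty\le CL^{-5/2}.\tag{3}$$

We now turn this chain into a data set. Put $\nu=2$ for the squared loss and $\nu=1$ otherwise, and let

$$\theta=\frac{D}{2b_*},\qquad \Lambda=L^2\theta^{-1/\nu},\qquad \tau=\Lambda L\sqrt{\gamma N}.$$

We always have $\gamma b_*\le1$, and $\gamma b_*^2\le D$ when $\nu=1$. Since $N\le DL^{-10}$, it follows that

$$\theta\le1/2,\qquad n\theta\ge D/2,\qquad \tau\le2L^{-2}.\tag{4}$$

A vector $w$ of the input space has slots $w_0,\dots,w_T\in\mathbb R^N$, and one more coordinate, with basis vector $e_c$, for each gate $c$. This takes fewer than $D$ coordinates. Define vectors $\xi$, $\xi'$ and $x_{t,l}$, for $1\le t\le T$ and $1\le l\le N$, by

$$\langle\xi,w\rangle=\frac{\tau\langle u_0,w_0\rangle}{\Lambda N},\qquad \langle\xi',w\rangle=\frac{\tau\langle u_L,w_T\rangle}{\Lambda N},\qquad \langle x_{t,l},w\rangle=\tau\,(w_t-O_tw_{t-1})_l .$$

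Thus $\|x_{t,l}\|=\sqrt2\,\tau$. We say that $(t,l)$ belongs to gate $(j,i)$ if $t=4j-1$ and $l$ lies in block $i$.

For $s=\pm1$, the law $P_{s,u}$ draws $Y$ uniformly and, independently, one of three groups.

1. With probability $1/2$, set $X=Y\xi$.
2. With probability $1/2-\alpha$, set $X=sY\xi'$.
3. With probability $\alpha$, draw $(t,l)$ and a sign uniformly. With probability $\theta$ the observation is *genuine*, and $X=\pm x_{t,l}$. Otherwise $X=\pm\sqrt2\,\tau e_c$ if $(t,l)$ belongs to a gate $c$, and $X=0$ if it belongs to none.

The prior $\Pi_s$ is the law of $P_{s,u}$ given $\Omega$. On $\Omega$, all inputs lie in the unit ball.

The third group has random labels, so it pushes the predictor towards $w_t=O_tw_{t-1}$. This forces nearly equal scores at $\xi$ and $\xi'$. The first two groups can then be fitted together only if $s=1$.

**Lemma 2.** *Uniformly over $u\in\Omega$, with probability $1-o(1)$ under $P_{s,u}$, both $\mathcal T_n$ and $\mathcal T_n^{01}$ are at most $\alpha+o(1)$ if $s=1$, and at least $1/2-\alpha-o(1)$ if $s=-1$.*

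To show that $s$ is hard to find, we introduce an oracle. It discloses $(u_0,su_L)$ for free. When called on a gate $c=(j,i)$, it returns

$$u_1^{(i)}\ \text{ if } j=1,\qquad \sigma_c\,(v_{j-1}^{(i)},u_j^{(i)})\ \text{ if }1<j<L,\qquad s\,v_{L-1}^{(i)}\ \text{ if }j=L,$$

where the $\sigma_c$ are independent uniform signs. Together with the free information, the answer determines $G_c$. In the next two lemmas $u$ is not conditioned on $\Omega$.

**Lemma 3.** *For any adaptive algorithm making at most $q$ oracle calls, the laws of its output under $s=1$ and $s=-1$ are within $o(1)$ in total variation.*

**Lemma 4.** *A procedure of cost $Q$, run on data from $P_{s,u}$, can be simulated exactly by an algorithm that accesses $(s,u)$ only through the oracle and makes at most $10\,\theta Q/(LM)$ calls on average.*

## 4. How to choose the subsampling size for standard algorithms

Common software minimizes $\frac12\|f\|^2+\sum_i\ell(Y_if(X_i))$ by default, which corresponds to $\gamma=1/n$. Under **A3** and for large $d_*$, Corollary 1 then gives the following orders, up to logarithmic factors.

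| Machine | Subsampling size | Minimax cost |
|---|---|---|
| Logistic regression or linear SVM, $d\le n$ | $\sqrt{nd}$ | $n^{1/2}d^{3/2}$ |
| Linear ridge regression, $d\le n$ | $n$ | $nd$ |
| Gaussian kernel, any of the three losses | $n$ | $n^2$ |

The first line gives a distribution-free reason for the order $\sqrt n$, which Bertail et al. (2023) reach by balancing two approximation errors. Theorem 1 does require keeping $\gamma$ fixed. On the subsample, the sum of the losses must therefore be multiplied by $n/b$.

The last line limits every resampling scheme. Fitting and testing inside $B$ subsamples of size $b_n$ costs at most $Bb_n^2$. Both $B=b_n=\sqrt n$ and a fixed $B$ with $b_n\le n^{2/3}$ satisfy (2) for large $n$. By Corollary 2, no extrapolation rule can turn such runs into intervals that are valid and informative for all $P$. This does not contradict asymptotic results for a fixed $P$, since our distributions depend on $n$.

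The obstacle depends on the machine. The misclassification rate of a nearest neighbour rule on the full data can be estimated within $\varepsilon$ at cost $O(n/\varepsilon^2)$, by classifying $O(\varepsilon^{-2})$ random test points.

## Appendix A. Proofs

Throughout, $R(f)=E\,\ell(Yf(X))$ and $F(f)=R(f)+\frac\gamma2\|f\|^2$. Their versions on the training set are $\hat R$ and $\hat F$. Comparing with $f=0$ shows that the minimizers of $F$ and $\hat F$ have norm at most $W=\sqrt{2/\gamma}$, and that the minimizer $\hat f$ of $\hat F$ satisfies $\hat R(\hat f)\le1$.

### A.1. Proof of Theorem 1 from Section 2.2

Let $m\in\{b,n\}$ and $\eta=b_0\log^3m/m$. Then $\eta\le4b_0\log^3b/b\le4$. Write $P_m$ for the empirical law of the $m$ training observations, $\hat f$ for their fit, and $\phi_f(x,y)=\phi(yf(x))$.

We use the following case of Theorem 1 of Srebro et al. (2010). Suppose that $\phi\ge0$ has a $\beta$-Lipschitz derivative and is at most $\bar\phi$ on $[-W,W]$. Then with probability at least $1-1/m$, for all $\|f\|\le W$,

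$$P\phi_f\le P_m\phi_f+C\big(\sqrt{\zeta P_m\phi_f}+\zeta\big),\qquad \zeta=(\beta W^2+\bar\phi)\log^3m/m.\tag{5}$$

We first show that

$$E[R(\hat f)-\hat R(\hat f)]\le C\sqrt\eta.\tag{6}$$

In all cases $\ell\le6b_0$ on $[-W,W]$, so events of probability $O(1/m)$ contribute $O(\eta)$ to (6). For the squared loss, (6) follows from (5) with $\phi=\ell$. For the other two losses with $d\ge1/\gamma$, symmetrization and contraction bound the left side of (6) by $2W/\sqrt m\le C\sqrt\eta$.

There remain the hinge and logistic losses with $d<1/\gamma$. Put $A=(\gamma d)^{-1/2}\ge1$ and $z_-=\max(-z,0)$, and write

$$\ell=\phi+\chi,\qquad \phi(z)=\sqrt{z_-^2+A^2}-A .$$

Inequality (5) applies to $\phi$ with $\beta=1/A$ and $\bar\phi=W$, so that $\zeta\le C\eta$.

Since $z_-\le\ell(z)\le1+z_-$ and $z_--A\le\phi(z)\le z_-$, the function $\chi$ takes values in $[0,2A]$. It is also 2-Lipschitz. The ball of radius $W$ has a $1/m$-net of cardinality at most $(3Wm)^d\le e^{Cd\log m}$. The multiplicative Chernoff bound on this net gives the inequality in (5) for $\chi$, with $\zeta=Ad\log m/m$. This is at most $\eta$ because $Ad=b_0$. Adding the two inequalities and using $\hat R(\hat f)\le1$ proves (6).

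Let $f_\gamma$ minimize $F$, and put $\Delta=F(\hat f)-F(f_\gamma)$. Since $\hat F(\hat f)\le\hat F(f_\gamma)$, (6) gives $E\Delta\le C\sqrt\eta$. Strong convexity gives $\frac\gamma2\|\hat f-f_\gamma\|^2\le\Delta$. Therefore

$$|R(\hat f)-R(f_\gamma)|\le\Delta+\gamma W\|\hat f-f_\gamma\|\le\Delta+2\sqrt\Delta .$$

Given $\hat f$, the test error has mean $R(\hat f)$ and variance at most $6b_0R(\hat f)/m$. Hence $E|\mathcal T_m-R(f_\gamma)|\le C\eta^{1/4}$. Applying this at $m=b$ and $m=n$ proves the bound.

For the cost, run Gram–Schmidt orthogonalization on the $2b$ feature vectors. Each vector requires its own norm and its inner products with the linearly independent vectors retained so far. There are at most $\min(d,2b)$ of these. The resulting coordinates determine $\mathcal T_b$. ∎

### A.2. Proof of Lemma 1 from Section 3.2

Let $\delta=1/(100p)$ and draw $H$ from the Haar measure. For fixed unit vectors $x,y$, we have $\Pr(|\langle x,Hy\rangle|>\delta/2)\le2e^{-N\delta^2/8}$.

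The unit sphere of $q$ given blocks has a $1/4$-net with at most $9^{qp}$ points. The norm of a submatrix is at most twice the maximum of $|\langle x,Hy\rangle|$ over the two corresponding nets. Since $\log M\le p$, the property fails with probability at most

$$2M^{2q}\,81^{qp}e^{-N\delta^2/8}\le2\exp\Big(7qp-\frac{M}{8\cdot10^4\,p}\Big),$$

which is less than 1 for large $D$. ∎

### A.3. Proof of Lemma 2 from Section 3.2

**Reduction to the population.** The law $P_{s,u}$ has at most $CD$ atoms. By (4), each has expected count at least $n\alpha\theta/(4TN)\ge\alpha L^9/32$. By Chernoff's bound, with probability $1-o(1)$ every atom has frequency within a factor $1\pm L^{-3}$ of its probability, in both the training and the test set. We work on this event and write $\hat f=\hat f_n$. As the loss is nonnegative,

$$\mathcal T_n=(1+o(1))R(\hat f),\qquad F(\hat f)\le(1+o(1))\inf F .$$

Let $R_3(f)$ be the risk conditional on the third group. In that group $Y$ is independent of $X$. For all three losses,

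$$\max\{\ell(0),|z|^\nu/2\}\le\tfrac12\big(\ell(z)+\ell(-z)\big)\le\ell(0)+|z|^\nu.\tag{7}$$

In particular $R_3\ge\ell(0)$.

**An upper bound on the objective.** Fix $a\in\mathbb R$. Take $w_t=a\Lambda g_t/\tau$, with the extra coordinates equal to zero. Let $f(x)=\langle w,x\rangle$ for the linear kernel and $f(x)=e^{-\|x\|^2/2}\langle w,x\rangle$ for the Gaussian kernel. In both cases $\|f\|=\|w\|$, and (3) gives

$$\gamma\|f\|^2=O(1/L),\qquad f(\xi)=a+o(1),\qquad f(\xi')=a+o(1),\qquad \theta|f(x_{t,l})|^\nu=O(L^{-\nu/2}).$$

The function $f$ is odd and vanishes on the non-genuine inputs. Put $\psi_s(a)=\frac12\ell(a)+(\frac12-\alpha)\ell(sa)$. Using (7), and then optimizing over $a$, we obtain

$$F(\hat f)\le\inf_a\psi_s(a)+\alpha\ell(0)+o(1).\tag{8}$$

If $s=1$, the infimum is zero, so $\mathcal T_n\le\alpha+o(1)$. Since $R_3\ge\ell(0)$, the loss is $o(1)$ on the four atoms of the first two groups. These atoms are thus classified correctly, and $\mathcal T_n^{01}\le\alpha+o(1)$.

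**The two scores agree.** We claim that

$$\hat f(y\xi')-\hat f(y\xi)=o(1),\qquad y=\pm1.\tag{9}$$

Let $\hat f_o(x)=(\hat f(x)-\hat f(-x))/2$. By (8), $R_3(\hat f)\le C$. So (7) and Jensen's inequality give

$$\frac1{TN}\sum_{t,l}|\hat f_o(x_{t,l})|\le C\theta^{-1/\nu}=C\Lambda L^{-2}.\tag{10}$$

For the linear kernel, $\hat f=\hat f_o=\langle w,\cdot\rangle$ with $\|w\|\le W$.

For the Gaussian kernel, use the feature map $e^{-\|x\|^2/2}(x^{\otimes r}/\sqrt{r!})_{r\ge0}$, and let $w$ be the component of $\hat f$ of degree one. Then $\|w\|\le W$ and

$$\hat f_o(x)=e^{-\|x\|^2/2}\big(\langle w,x\rangle+h(x)\big),$$

where $h$ has norm at most $W$ for the kernel $\sum_{r\ge3\text{ odd}}\langle x,x'\rangle^r/r!$. The Gram matrix of the $x_{t,l}$ has norm at most $4\tau^2$ and diagonal $2\tau^2$. By Schur's inequality, its $r$-th entrywise power has norm at most $2(2\tau^2)^r$. Hence, by (4),

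$$\frac1{TN}\sum_{t,l}h(x_{t,l})^2\le\frac{C\tau^6W^2}{TN}\le C\Lambda^2L^{-7}.$$

Also, for $x\in\{\pm\xi,\pm\xi'\}$, we have $W\|x\|=O(L)$ and $\|x\|\le N^{-1/2}$. Therefore $|\hat f(x)-\hat f(0)-\langle w,x\rangle|\le CW\|x\|^2=o(1)$.

For both kernels, then, (10) holds with $\langle w,x_{t,l}\rangle$ in place of $\hat f_o(x_{t,l})$, and (9) reduces to $\langle\xi'-\xi,w\rangle=o(1)$. Put $\omega=\tau w/\Lambda$. We have obtained

$$\sum_t\|\omega_t-O_t\omega_{t-1}\|_1\le CTNL^{-2},\qquad \|\omega\|\le L\sqrt{2N}.$$

Since each $O_t$ is orthogonal, telescoping gives

$$N\langle\xi'-\xi,w\rangle=\sum_{t=1}^T\langle g_t,\omega_t-O_t\omega_{t-1}\rangle+\sum_{t=1}^T\langle g_t-O_tg_{t-1},O_t\omega_{t-1}\rangle .$$

By (3), the first sum is $O(NL^{-1/2})$. The second is at most $C\sqrt{TN}\,L^{-5/2}\|\omega\|=O(N/L)$ in absolute value. This proves (9).

**The case $s=-1$.** Put $\mu_y=y\hat f(y\xi)$. The atom $(y\xi,y)$ of the first group has margin $\mu_y$. By (9), the atom $(y\xi',-y)$ of the second group has margin $-\mu_y+o(1)$. Both losses are bounded by (8), so $\mu_y$ is bounded. Thus

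$$R(\hat f)\ge\tfrac12\big(\psi_{-1}(\mu_1)+\psi_{-1}(\mu_{-1})\big)+\alpha\ell(0)-o(1).\tag{11}$$

Convexity gives $\psi_{-1}\ge(1-2\alpha)\ell(0)$. Since $\ell(0)\ge\log2$, we obtain $\mathcal T_n\ge1/2-\alpha-o(1)$.

By (8) and (11), both $\mu_y$ minimize $\psi_{-1}$ up to $o(1)$. This function is convex, with derivative $\alpha\ell'(0)<0$ at zero. So both $\mu_y$ exceed a positive constant for large $D$. The whole second group is then misclassified, and $\mathcal T_n^{01}\ge1/2-\alpha-o(1)$. ∎

### A.4. Proof of Lemma 3 from Section 3.2

We first establish a correlation inequality.

**Lemma 5.** *Let $S$ be a finite set partitioned into layers indexed by integers. Let $J$ be a symmetric matrix on $S$ with $\|J\|\le1/12$, whose entries vanish between layers at distance more than one. For any $\beta\in\mathbb R^S$, let $\sigma\in\{-1,1\}^S$ have law proportional to $\exp(\frac12\langle\sigma,J\sigma\rangle+\langle\beta,\sigma\rangle)$. If $h_1$ and $h_2$ are supported on two layers at distance $r\ge1$, then*

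$$|\operatorname{Cov}(\langle h_1,\sigma\rangle,\langle h_2,\sigma\rangle)|\le(2/3)^{r/2-1}\|h_1\|\|h_2\|.$$

*Proof.* Replacing $J$ by $K=J+I/4$ leaves the law of $\sigma$ unchanged, and the spectrum of $K$ lies in $[1/6,1/3]$. Give $(\sigma,z)$, with $z\in\mathbb R^S$, a joint density proportional to

$$\exp\big(-\tfrac12\langle z,Kz\rangle+\langle\sigma,Kz+\beta\rangle\big).$$

Integrating out $z$ recovers the law of $\sigma$. Given $z$, the spins are independent with means $\tanh((Kz+\beta)_c)$. As $h_1$ and $h_2$ have disjoint supports, the covariance to be bounded equals $\operatorname{Cov}(\varphi_1(z),\varphi_2(z))$, where

$$\varphi_i(z)=\sum_c(h_i)_c\tanh((Kz+\beta)_c).$$

The gradient of $\varphi_i$ has norm at most $\|h_i\|/3$. It is supported within one layer of the support of $h_i$.

The density of $z$ is proportional to $e^{-V}$, with

$$V(z)=\tfrac12\langle z,Kz\rangle-\sum_c\log\cosh((Kz+\beta)_c).$$

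Its Hessian is $K-K\Delta(z)K$, where $\Delta(z)$ is diagonal with entries in $[0,1]$. The Hessian lies between $K-K^2$ and $K$, so its spectrum is in $[1/9,1/3]$. Hence $U(z)=I/3-\nabla^2V(z)$ has norm at most $2/9$. Its entries vanish between layers at distance more than two.

Consider the stationary diffusion $dz_t=-\nabla V(z_t)\,dt+\sqrt2\,dB_t$. Let $Z_t$ be the derivative of $z_t$ with respect to $z_0$. The semigroup formula for covariances reads

$$\operatorname{Cov}(\varphi_1,\varphi_2)=\int_0^\infty E\big\langle Z_t\nabla\varphi_1(z_0),\nabla\varphi_2(z_t)\big\rangle\,dt .$$

Since $\dot Z_t=-\nabla^2V(z_t)Z_t$ and $Z_0=I$,

$$Z_t=e^{-t/3}\sum_{k\ge0}\int_{t>t_1>\dots>t_k>0}U(z_{t_1})\cdots U(z_{t_k})\,dt_1\cdots dt_k .$$

By the support properties, the terms with $2k+2<r$ contribute nothing. The term of order $k$ has norm at most $e^{-t/3}(2t/9)^k/k!$, whose integral over $t$ is $3(2/3)^k$. Summing over $k\ge r/2-1$ gives the result. ∎

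We turn to Lemma 3. The free information $(u_0,su_L)$ is independent of $u_1,\dots,u_{L-1}$ and of the signs $\sigma_c$, and its law does not depend on $s$. We condition on it and on the internal randomness of the algorithm. We may then assume that the algorithm is deterministic and calls exactly $q$ distinct gates.

First fix a set $S$ of $q$ gates, and consider the answers on $S$ before they are multiplied by their signs. They form a centred Gaussian vector made of independent groups indexed by $j=1,\dots,L-1$. Group $j$ contains the blocks of $u_j$ called in layer $j$ and the blocks of $Hu_j$ called in layer $j+1$.

By Lemma 1, the covariance of this vector is within $1/(100p)$ of the identity in operator norm. Its inverse is therefore $I-\Gamma$, with $\|\Gamma\|\le1/(50p)$. The matrix $\Gamma$ links only gates in equal or adjacent layers.

The density of the signed answers $y=(y_c)_{c\in S}$ is thus

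$$\rho_{s,S}(y)=C_S\,e^{-\|y\|^2/2}\sum_\sigma\exp\Big(\frac12\sum_{c,c'\in S}\sigma_c\sigma_{c'}J_{cc'}\Big),\qquad J_{cc'}=\langle y_c,\Gamma_{cc'}y_{c'}\rangle .$$

Here $\sigma_c=1$ in layer 1, $\sigma_c=s$ in layer $L$, and the sum runs over the other signs. The constant $C_S$ does not depend on $s$.

Suppose that $\max_c\|y_c\|^2\le4p$, as is the case on $\Omega$. Then $\|J\|\le4p\|\Gamma\|<1/12$. Let $J^\circ$ be the restriction of $J$ to layers $2,\dots,L-1$. Up to a factor that does not depend on $s$, the density equals $\Xi(1,s)$, where

$$\Xi(a_1,a_2)=\sum_\sigma\exp\big(\tfrac12\langle\sigma,J^\circ\sigma\rangle+a_1\langle h_1,\sigma\rangle+a_2\langle h_2,\sigma\rangle\big).$$

The fields $h_1$ and $h_2$ are obtained by summing the columns of $J$ over layers 1 and $L$ respectively. They are supported on layers $2$ and $L-1$, and their norms are at most $\sqrt q$.

Flipping all the free signs shows that $\Xi(0,1)=\Xi(0,-1)$. Consequently

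$$\log\frac{\Xi(1,1)}{\Xi(1,-1)}=\int_0^1\!\!\int_{-1}^1\frac{\partial^2\log\Xi}{\partial a_1\partial a_2}\,da_2\,da_1 .$$

The integrand is the covariance in Lemma 5, with $r=L-3$. Since $q\le D$ and $L\ge10\log D$,

$$\left|\log\frac{\rho_{1,S}(y)}{\rho_{-1,S}(y)}\right|\le2q\,(2/3)^{(L-5)/2}=O(1/D).\tag{12}$$

This holds for every $S$ and every such $y$, so it also covers adaptive calls. Indeed, the density of a transcript equals $\rho_{s,S}(y)$ times the indicator that the algorithm makes those calls when it receives those answers. The indicator does not depend on $s$. The likelihood ratio of the transcripts is therefore $1+O(1/D)$, outside a set of probability at most $\Pr(\Omega^c)=o(1)$ under both laws. ∎

### A.5. Proof of Lemma 4 from Section 3.2

The simulator draws the labels, groups, indices $(t,l)$, signs and genuineness of all $2n$ observations. Their joint law does not depend on $(s,u)$.

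Call an observation *hidden* if it lies in the third group and its index belongs to a gate. That gate is its *class*. The classes are independent and uniform over the $LM$ gates, and independent of genuineness. Every other observation is determined by $H$ and $(u_0,su_L)$.

The *territory* of the gate $c=(j,i)$ consists of the coordinate $e_c$ and block $i$ of the slots $4j-2$ and $4j-1$. The territories are disjoint, and a hidden observation is supported on the territory of its class. Because of the identity steps in the chain, the support of any other observation meets at most one territory.

All norms are known, since every hidden observation has norm $\sqrt2\,\tau$. For either kernel, it is therefore enough to supply coordinates and inner products of distinct observations.

To *open* a hidden observation is to compute it completely. This takes one oracle call if it is genuine, and none otherwise. A read involving an unopened observation is handled as follows.

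- If the read pairs it with a known vector or a coordinate, at most one class allows a nonzero answer. Test whether the observation has that class.
- If the read pairs two unopened observations, test whether their classes agree.

If the test fails, or no class allows a nonzero answer, return zero. If it succeeds, open the observations involved and compute the answer. In addition, open an observation once it has taken part in $\lfloor LM/2\rfloor$ tests. This reproduces the run exactly.

To count the openings, condition on $(s,u)$, on the run so far, and on the classes of all observations but a given unopened one. Each failed test involving it excludes at most one value of its class. Its class is therefore uniform on at least $LM/2$ values, and the next test succeeds with probability at most $2/(LM)$. The expected number of openings is at most

$$\frac{4Q}{LM}+\frac{2Q}{\lfloor LM/2\rfloor}\le\frac{10Q}{LM}.$$

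Until an observation is opened, the run does not depend on whether it is genuine. Each opening thus requires a call with probability at most $\theta$. ∎

### A.6. Proof of Theorem 2 and the corollaries from Section 3.1

Part (i) is Lemma 2, since $\alpha=\varepsilon/2$.

For part (ii), condition (2) gives $\theta Q\le D^2(\log D)^{-48}$, whereas $LMq$ is of order $LM^2/p^2\asymp D^2L^{-47}$. By Lemma 4 and Markov's inequality, the simulator needs more than $q$ calls with probability $O(1/L)$, for either value of $s$. Stop it in that event and apply Lemma 3. The two output laws are then within $o(1)$ in total variation. Conditioning $u$ on $\Omega$ changes each of them by $o(1)$. This proves Theorem 2.

For the lower bound in Corollary 1, take $\varepsilon=1/20$. An estimator with the required accuracy is at most $1/4$ with probability at least $2/3-\varepsilon$ under $\Pi_+$, and with probability at most $1/3+\varepsilon$ under $\Pi_-$. By part (ii), its cost cannot satisfy (2).

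For the upper bound, take $b=\min\{n,\lceil C'b_0\log^3b_0\rceil\}$ with $C'$ large. If $b=n$, the subsample gives $\mathcal T_n$ exactly. Otherwise apply Theorem 1 and Markov's inequality. In both cases $b\le Cb_*\log^3b_*$ and $\min(d,2b)\le Cd_*\log^3b_*$, which gives the stated cost.

For Corollary 2, the interval meets $[0,\varepsilon]$ with probability at least $1-\kappa-\varepsilon$ under $\Pi_+$. It meets $[1/2-\varepsilon,\infty)$ with probability at least $1-\kappa-\varepsilon$ under $\Pi_-$, and hence at least $1-\kappa-2\varepsilon$ under $\Pi_+$. Both events occur with probability at least $1-2\kappa-3\varepsilon$ under $\Pi_+$, and therefore under some $P$ in its support. ∎
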